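# A Smoothed Hybrid Extragradient Method with Polylogarithmic Variation in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the iterates must oscillate when a common solution of an equilibrium problem and a nonexpansive fixed point problem is computed in a Hilbert space. The bifunction is pseudomonotone, Lipschitz-type continuous, norm upper semicontinuous in its first variable, and convex and subdifferentiable in its second. Suppose that common solutions exist, and let $d$ be their distance from the starting point. For each $\varepsilon\in(0,1]$ we give a deterministic method that converges strongly to a common solution within $\varepsilon d$ of the nearest one. Along any $m+1$ of its iterates, every linear functional of norm one varies by $O(\varepsilon^{-1}d\log^{3/2}m\log\log m)$, independently of the dimension. In contrast, every deterministic black-box method that always converges to the nearest solution has variation of order at least $d\sqrt m$ on some problem in $\mathbb R^3$. The factor $\varepsilon^{-1}$ is also necessary for deterministic methods. In $\mathbb R^N$, a variant has total variation $O(d\log^{3/2}N\log\log N)$ in every direction over its whole run, and this bound holds for chasing arbitrary nested convex sets. The methods store all previous cuts and use exact values of finite-dimensional integrals.

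2020 Mathematics Subject Classification: 65K15, 47H09, 47J25, 90C33, 68W27

Keywords and phrases: Equilibrium problems, nonexpansive mapping, hybrid extragradient method, directional variation, Gaussian smoothing, nested convex body chasing.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $T:C\to C$ is nonexpansive. The equilibrium problem for $f:C\times C\to\mathbb R$ is

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \qquad EP(f,C)$$

Write $\mathrm{Sol}(f,C)$ for its solution set. Starting from $x^0\in C$, we seek a point of $\Omega=\mathrm{Sol}(f,C)\cap\mathrm{Fix}(T)$, and we put $d=\operatorname{dist}(x^0,\Omega)$.

The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality, for which Korpelevich [9] proposed the iteration

$$y^n=\mathrm{Pr}_C(x^n-\lambda F(x^n)),\qquad x^{n+1}=\mathrm{Pr}_C(x^n-\lambda F(y^n)).$$

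It was extended to bifunctions in [15]. Anh [2] combined it with the hybrid projection of Nakajo and Takahashi [10]:

$$\begin{cases}
y^n=\operatorname{argmin}\{\tfrac12\|y-x^n\|^2+\lambda_nf(x^n,y):y\in C\},\\
t^n=\operatorname{argmin}\{\tfrac12\|t-x^n\|^2+\lambda_nf(y^n,t):t\in C\},\\
z^n=\alpha_nx^n+(1-\alpha_n)T(t^n),\\
x^{n+1}=\mathrm{Pr}_{P_n\cap Q_n}(x^0).
\end{cases}\tag{1.1}$$

Here $P_n$ and $Q_n$ are intersections of $C$ with half-spaces containing $\Omega$. The last line is designed to force strong convergence to $\mathrm{Pr}_\Omega(x^0)$. The weak-to-strong principle of [5] and the shrinking projection method [14] select the same limit.

Strong convergence does not tell us how steadily the iterates settle, and no uniform rate is available in this generality (see [12] for computability obstructions). In a market or network model, the output of a producer and the flow through a link are linear functionals of $x^n$. One would like none of these quantities to be revised up and down by a large total amount. We therefore consider the *directional variation*

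$$V_m=\sup\Big\{\sum_{i=1}^m|\langle x^{n_i}-x^{n_{i-1}},u\rangle|:\ \|u\|\le1,\ n_0\le n_1\le\dots\le n_m\Big\}.\tag{1.2}$$

For Korpelevich's method, a slow rotation of the plane gives $V_m$ of order $md$. The shrinking projection method has quadratic variation at most $d^2$, so that $V_m\le d\sqrt m$.

The closest earlier results concern the length of the trajectory. Bubeck, Klartag, Lee, Li and Sellke [7] select points online from nested convex sets in $\mathbb R^N$. They obtain length $O(d\sqrt{N\log N})$, and length of order $d\sqrt N$ is unavoidable. Dimension-free bounds are known under extra conditions, for example for well-conditioned convex functions [3] and for projections onto regular families of subspaces [8]. For arbitrary nested sets, the bounds on $V_m$ that we know from the literature grow like a power of $m$ or of $N$.

In this paper we show that polylogarithmic growth can be achieved in all directions at once.

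- Under conditions (i)–(v) of Section 2, a modification of the last line of (1.1) converges strongly to a point of $\Omega$ within $\varepsilon d$ of $\mathrm{Pr}_\Omega(x^0)$. It satisfies $V_m=O(d\min\{\sqrt m,\ \varepsilon^{-1}\log^{3/2}m\log\log m\})$ (Theorem 3.1).
- For $0\le\varepsilon\le1/10$, every deterministic black-box method with this accuracy has $V_m\ge\frac d{60}\min\{\sqrt m,\varepsilon^{-1}\}$ on some problem in $\mathbb R^3$ (Theorem 3.2). The trade-off is thus determined up to logarithms. The case $\varepsilon=0$ applies to (1.1).
- In $\mathbb R^N$, one can select points online from any nested convex sets with total variation $O(d\log^{3/2}N\log\log N)$ in every direction, however many sets there are (Theorem 4.2).

The method averages the projection over Gaussian perturbations of the anchor $x^0$. The covariance is learned from the trajectory: it is enlarged in the directions in which the iterates have oscillated.

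Several ingredients have precedents. Gaussian smoothing is familiar from online learning [1]. Estimate (3.2) adapts the concentration argument for the Steiner point in [7]. The covariance rule is a monotone substitute for matrix multiplicative weights [4], and the lower bound uses a resisting oracle in the sense of [11]. The new point is that a covariance of bounded trace, chosen online, controls every direction.

We make no claim about the arithmetic cost of the averaging step. We also do not decide whether the logarithms can be removed.

## 2. Preliminaries

We write $\mathrm{Pr}_K$ for the metric projection onto a nonempty closed convex set $K$. The function $\frac12\operatorname{dist}^2(\cdot,K)$ is convex with gradient $I-\mathrm{Pr}_K$, and both $\mathrm{Pr}_K$ and $I-\mathrm{Pr}_K$ are nonexpansive [6].

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *Lipschitz-type continuous* with constants $c_1,c_2>0$ if

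$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

We use the following conditions:

(i) $f$ is pseudomonotone;

(ii) $f$ is Lipschitz-type continuous with constants $c_1,c_2$;

(iii) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$;

(iv) $\Omega\ne\emptyset$;

(v) $f(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in C$.

Conditions (i)–(iv) are those of [2]. Condition (v) is added in order to pass to the limit in $f$. No weak continuity is needed.

Under these conditions $\Omega$ is closed and convex. Indeed, $\mathrm{Fix}(T)$ is closed and convex, and by (iii) so is $\{x\in C:f(y,x)\le0\ \forall y\in C\}$. The latter set contains $\mathrm{Sol}(f,C)$ by (i). Conversely, let $x$ belong to it and put $y_s=x+s(y-x)$ for $y\in C$ and $s\in(0,1]$. By (ii) and (iii), $0\le f(y_s,y_s)\le sf(y_s,y)$. Letting $s\to0$, (v) gives $f(x,y)\ge0$.

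A *covariance* is a positive semidefinite self-adjoint operator of finite rank. We denote by $\preceq$ the usual order on such operators, by $v\otimes v$ the operator $\langle\cdot,v\rangle v$, and by $\mathcal N(0,D)$ the centered Gaussian law with covariance $D$.

For $j\ge1$ let $m_j=2^{2^j}$, and define

$$\omega(m)=j\,2^{3j/2},\qquad\text{where } j\ge1\text{ is the least integer with } m\le m_j.$$

Thus $\omega(m)=O(\log^{3/2}m\log\log m)$ as $m\to\infty$.

**Definition 2.2.** A *monitor* with parameters $\delta,\sigma,\Lambda>0$ stores a marker $\zeta\in H$ and covariances $S_0,S_1,\dots$, which are initially zero. Put $\Pi_0=I$. Let $\Pi_{k+1}$ be the orthogonal projection onto the span of the eigenvectors of $S_k$ with eigenvalue greater than $1$. The *output* of the monitor is

$$B=\sigma\sum_{k\ge1}2^k\Pi_k.$$

On reading a point $\xi$, the monitor does nothing if $\|\xi-\zeta\|\le\delta$. Otherwise it *records* $v=\xi-\zeta$. This means that it computes

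$$\gamma=\|v\|^2+\Lambda\|B^{1/2}v\|,\qquad v^{(k)}=(\Pi_k-\Pi_{k+1})v\quad(k\ge0),$$

then replaces each $S_k$ by $S_k+\gamma^{-1}v^{(k)}\otimes v^{(k)}$, and sets $\zeta=\xi$.

**Definition 2.3.** Let $\varepsilon\in(0,1]$ and $\rho>0$. The *covariance rule* $\mathcal R(\varepsilon,\rho)$ reads points $\xi_0,\xi_1,\dots$ in turn and passes each of them to all its monitors. On reading $\xi_{2^j}$, $j\ge1$, it creates monitor $j$, with marker $\xi_{2^j}$ and parameters

$$\delta_j=\frac\rho{m_j},\qquad \sigma_j=\frac{\tau_j}{16m_j^2},\qquad \Lambda_j=\frac{224\,j^22^{j/2}}{\varepsilon^2},\qquad\text{where }\tau_j=\frac{\varepsilon^2\rho^2}{8j^2}.$$

Its initial output is $D_0=0$. After reading $\xi_n$, its output $D_{n+1}$ is the sum of the outputs of its monitors.

We can now state the method.

**Algorithm 2.1.** *Initialization.* Choose $x^0\in C$, $\varepsilon\in(0,1]$, and sequences

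$$\{\lambda_n\}\subset[a,b]\subset\big(0,\min\{\tfrac1{2c_1},\tfrac1{2c_2}\}\big),\qquad\{\alpha_n\}\subset[0,c]\subset[0,1).$$

Set $K_0=C$, $\rho=0$ and $n=0$.

*Step 1.* Compute $y^n,t^n,z^n$ as in (1.1).

*Step 2.* Set

$$e_n=(1-2\lambda_nc_1)\|x^n-y^n\|^2+(1-2\lambda_nc_2)\|y^n-t^n\|^2,$$

$$K_{n+1}=\{z\in K_n:\ \|z^n-z\|^2+(1-\alpha_n)e_n\le\|x^n-z\|^2\}.$$

*Step 3.* If $\operatorname{dist}(x^0,K_{n+1})>\rho$, set $\rho=2\operatorname{dist}(x^0,K_{n+1})$ and start a new copy of $\mathcal R(\varepsilon,\rho)$, discarding any old copy. If $\rho=0$, set $x^{n+1}=x^0$. Otherwise let $D$ be the current output of the rule, compute

$$x^{n+1}=\mathbb E\,\mathrm{Pr}_{K_{n+1}}(x^0+g),\qquad g\sim\mathcal N(0,D),$$

and let the rule read $x^{n+1}-x^0$. Replace $n$ by $n+1$ and return to Step 1.

The expectation is a finite-dimensional integral, so the algorithm is deterministic. Like (1.1), each iteration solves two strongly convex problems involving $f$ and evaluates $T$ once.

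The following is a form of [2, Lemma 3.1].

**Lemma 2.1.** *Under* (ii) *and* (iii), *for all $w\in C$,*

$$2\lambda_nf(y^n,w)\ge\|t^n-w\|^2-\|x^n-w\|^2+e_n.\tag{2.1}$$

*Proof.* Omit the index $n$. The optimality of $y$ and $t$ gives

$$\lambda[f(x,t)-f(x,y)]\ge\langle x-y,t-y\rangle,\qquad\lambda[f(y,w)-f(y,t)]\ge\langle x-t,w-t\rangle.$$

Adding these inequalities and using (ii), we get

$$\lambda f(y,w)\ge\langle x-y,t-y\rangle+\langle x-t,w-t\rangle-\lambda c_1\|x-y\|^2-\lambda c_2\|y-t\|^2.$$

Twice the sum of the two inner products equals $\|x-y\|^2+\|y-t\|^2+\|t-w\|^2-\|x-w\|^2$. ∎

## 3. Main results

We first analyze Gaussian smoothing and the monitors separately. We then combine them to prove the convergence theorem, and finally prove the lower bound.

Call a finite or infinite sequence $\psi_0\le\psi_1\le\cdots$ of functions on $H$ *$\rho$-admissible* if each $\psi_n$ is convex, has a $1$-Lipschitz gradient, and satisfies $0\le\psi_n(y)\le\|y\|^2+\rho^2$.

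**Lemma 3.1.** *Let $\{\psi_n\}$ be $\rho$-admissible, and let $D_0\preceq D_1\preceq\cdots$ be covariances of trace at most $\rho^2/4$. For $g_n\sim\mathcal N(0,D_n)$ put*

$$\xi_n=-\mathbb E\nabla\psi_n(g_n),\qquad\Phi_n=\mathbb E\psi_n(g_n).$$

*Then $0\le\Phi_n\le5\rho^2/4$, and $\Phi_t-\Phi_s\ge\mathbb E(\psi_t-\psi_s)(g_s)$ for $s\le t$. Moreover, for all $n_0<\dots<n_m$,*

$$\sum_{i=1}^m\|\xi_{n_i}-\xi_{n_{i-1}}\|^2\le3\rho^2,\tag{3.1}$$

$$\sum_{i=1}^m\|D_{n_i}^{1/2}(\xi_{n_i}-\xi_{n_{i-1}})\|\le3\rho^2\big(1+\sqrt{\ln m}\big).\tag{3.2}$$

*Proof.* The bound on $\Phi_n$ follows from $\mathbb E\|g_n\|^2=\operatorname{tr}D_n$. Fix $s<t$, take $h\sim\mathcal N(0,D_t-D_s)$ independent of $g_s$, and define

$$\chi(y)=\mathbb E\psi_t(y+h)-\psi_s(y).$$

By Jensen's inequality, $\chi\ge\psi_t-\psi_s\ge0$. Since $g_s+h$ has the law of $g_t$,

$$\mathbb E\chi(g_s)=\Phi_t-\Phi_s,\qquad\mathbb E\nabla\chi(g_s)=\xi_s-\xi_t.\tag{3.3}$$

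This proves the assertion about $\Phi_t-\Phi_s$.

The first term of $\chi$ has a $1$-Lipschitz gradient, and $-\psi_s$ is concave. Hence

$$0\le\chi(y-\nabla\chi(y))\le\chi(y)-\tfrac12\|\nabla\chi(y)\|^2.$$

With (3.3), this gives $\|\xi_t-\xi_s\|^2\le2(\Phi_t-\Phi_s)$. Summation proves (3.1).

Next write $g_s=D_s^{1/2}G$, where $G$ is a standard Gaussian vector in the range of $D_s$. Let $e$ be a unit vector in this range, let $Z=\langle G,e\rangle$, and let $L\ge0$. Gaussian integration by parts gives

$$\langle D_s^{1/2}(\xi_s-\xi_t),e\rangle=\mathbb E[Z\chi(g_s)]\le L(\Phi_t-\Phi_s)+\big(\mathbb E(Z-L)_+^2\big)^{1/2}\big(\mathbb E\chi(g_s)^2\big)^{1/2}.$$

Shifting the Gaussian density shows that $\mathbb E(Z-L)_+^2\le e^{-L^2/2}$. Also $\chi(y)\le\|y\|^2+5\rho^2/4$ and $\mathbb E\|g_s\|^4\le3(\operatorname{tr}D_s)^2$, so $(\mathbb E\chi(g_s)^2)^{1/2}\le2\rho^2$. Taking $L=2\sqrt{\ln m}$ and the supremum over $e$, we obtain

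$$\|D_s^{1/2}(\xi_t-\xi_s)\|\le2\sqrt{\ln m}\,(\Phi_t-\Phi_s)+2\rho^2/m.\tag{3.4}$$

Finally,

$$\|D_t^{1/2}(\xi_t-\xi_s)\|\le\|D_s^{1/2}(\xi_t-\xi_s)\|+(\operatorname{tr}D_t-\operatorname{tr}D_s)^{1/2}\|\xi_t-\xi_s\|.$$

Sum over the pairs $(s,t)=(n_{i-1},n_i)$. By (3.4), the first terms contribute at most $\rho^2(\frac52\sqrt{\ln m}+2)$. By the Cauchy–Schwarz inequality and (3.1), the second terms contribute at most $\rho^2$. This proves (3.2). ∎

**Lemma 3.2.** *The successive outputs of a monitor form a nondecreasing sequence of covariances. Suppose that it has recorded $v_1,\dots,v_l$. Let $B_i$ be its output just before recording $v_i$, let $B$ be its current output, and put $\Gamma=\sum_i\|B_i^{1/2}v_i\|$. Then*

$$\operatorname{tr}B\le2\sigma l+2\Gamma/\Lambda.\tag{3.5}$$

*If $J$ is a positive integer with $\operatorname{tr}B<2^J\sigma$, then for every unit vector $u$,*

$$\sum_{i=1}^l|\langle v_i,u\rangle|\le J\Big(2\sum_{i=1}^l\|v_i\|^2+2\Lambda\Gamma\Big)^{1/2}.\tag{3.6}$$

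*Proof.* We show by induction on the number of recordings that, for all $k$,

$$\operatorname{ran}S_k\subseteq\operatorname{ran}\Pi_k,\qquad\|S_k\|\le2.\tag{3.7}$$

Assume (3.7) before a recording. Then $\Pi_{k+1}\preceq\Pi_k$, so $\Pi_k-\Pi_{k+1}$ is an orthogonal projection. Thus $v^{(k)}$ belongs to $\operatorname{ran}\Pi_k$ and is orthogonal to $\operatorname{ran}\Pi_{k+1}$.

The update therefore leaves $S_k$ unchanged on its invariant subspace $\operatorname{ran}\Pi_{k+1}$. In particular, all the projections $\Pi_{k+1}$ can only increase. On the orthogonal complement of this subspace, the norm of $S_k$ was at most $1$, and it grows by at most $\|v^{(k)}\|^2/\gamma\le1$. Hence (3.7) persists and the output is nondecreasing. Each recording makes at most one further $S_k$ nonzero, so the output has finite rank.

Let $\gamma_i$ and $v_i^{(k)}$ be the quantities computed when $v_i$ is recorded. We have

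$$\operatorname{rank}\Pi_{k+1}\le\operatorname{tr}S_k=\sum_i\frac{\|v_i^{(k)}\|^2}{\gamma_i},\qquad\sigma\sum_{k\ge1}2^k\|v_i^{(k)}\|^2\le\|B_i^{1/2}v_i\|^2.$$

Consequently,

$$\operatorname{tr}B\le2\sigma\sum_{k\ge0}2^k\operatorname{tr}S_k\le2\sum_i\frac{\sigma\|v_i\|^2+\|B_i^{1/2}v_i\|^2}{\gamma_i}\le2\sigma l+\frac{2\Gamma}\Lambda.$$

If $\operatorname{tr}B<2^J\sigma$, then $\Pi_J$ has always been zero. Thus $v_i=\sum_{k=0}^{J-1}v_i^{(k)}$. For each $k$,

$$\sum_i|\langle v_i^{(k)},u\rangle|\le\langle S_ku,u\rangle^{1/2}\Big(\sum_i\gamma_i\Big)^{1/2}\le\Big(2\sum_i\gamma_i\Big)^{1/2}.$$

Summing over $k$ gives (3.6). ∎

The next lemma combines the two estimates. A small trace gives small movement by (3.2), and small movement keeps the trace small by (3.5).

**Lemma 3.3.** *Let $\{\psi_n\}$ be $\rho$-admissible. Define $\xi_n=-\mathbb E\nabla\psi_n(g_n)$ recursively, where $g_n\sim\mathcal N(0,D_n)$ and $D_n$ is the output of $\mathcal R(\varepsilon,\rho)$ after reading $\xi_0,\dots,\xi_{n-1}$. Then $\{D_n\}$ is nondecreasing, $\operatorname{tr}D_n\le\varepsilon^2\rho^2/4$, and the directional variation of $\{\xi_n\}$ satisfies*

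$$V_m\le290\,\omega(m)\rho/\varepsilon\quad\forall m\ge1.$$

*Proof.* Monotonicity follows from Lemma 3.2. The trace bound holds for $D_0$. Assume that it holds for $D_0,\dots,D_n$, so that Lemma 3.1 applies to $\xi_0,\dots,\xi_n$.

Consider the vectors $v_1,\dots,v_l$ recorded by monitor $j$ up to and including time $n$. They are the consecutive increments of a subsequence of $\{\xi_n\}$, and each has norm greater than $\rho/m_j$. By (3.1), $l\le3m_j^2$. If $v_i$ is recorded at time $t$, then $B_i\preceq D_t$. Since $\ln(3m_j^2)\le2^{j+1}$, (3.2) gives

$$\Gamma\le7\cdot2^{j/2}\rho^2.\tag{3.8}$$

By (3.5), the output of this monitor has trace at most

$$6\sigma_jm_j^2+14\cdot2^{j/2}\rho^2/\Lambda_j=\tfrac38\tau_j+\tfrac12\tau_j\le\tau_j.$$

As $\sum_j\tau_j\le\varepsilon^2\rho^2/4$, the bound holds for $D_{n+1}$. This completes the induction.

Since $\tau_j=2^{2^{j+1}+4}\sigma_j$, we may use (3.6) with $J=2^{j+1}+5\le5\cdot2^j$. By (3.1) and (3.8), the vectors recorded by monitor $j$ during the entire run satisfy

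$$\sum_i|\langle v_i,u\rangle|\le5\cdot2^j\big(6+3136\,j^22^j\varepsilon^{-2}\big)^{1/2}\rho\le285\,j2^{3j/2}\rho/\varepsilon\tag{3.9}$$

for every unit vector $u$.

Now fix $n_0\le\dots\le n_m$, and take the least $j\ge1$ with $m\le m_j$. If $n_0<2^j<n_m$, insert the index $2^j$. This cannot decrease the sum in (1.2).

Up to time $2^j$ there are at most $2^j$ nonzero increments. By (3.1), they contribute at most $(3\cdot2^j)^{1/2}\rho$.

From time $2^j$ on, each $\xi_n$ is within $\rho/m_j$ of the marker of monitor $j$ just after $\xi_n$ has been read. Replacing the points by these markers changes the remaining sum by at most $2m\rho/m_j\le2\rho$. The sum for the markers is bounded by (3.9). Adding the three bounds proves the lemma. ∎

**Lemma 3.4.** *Let $K_0\supseteq K_1\supseteq\cdots$ be nonempty closed convex sets with $x^0\in K_0$ and $\operatorname{dist}(x^0,K_n)\le d$ for all $n$. The points produced by Step 3 of Algorithm 2.1 satisfy $x^n\in K_n$, and:*

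(a) *$\sum_i\|x^{n_i}-x^{n_{i-1}}\|^2\le49d^2$ for every increasing sequence of indices;*

(b) *$V_m\le1200\,\omega(m)d/\varepsilon$ for all $m\ge1$;*

(c) *$\langle x^n-x^0,x^n-p\rangle\le\varepsilon^2d^2$ for all $p\in K_n$.*

*Proof.* Translate so that $x^0=0$. The mean of an integrable random point of a closed convex set belongs to that set, so $x^n\in K_n$.

Call the period of use of one copy of the rule an epoch. The parameter $\rho$ at least doubles between epochs and never exceeds $2d$. Summing over epochs, we have $\sum\rho\le4d$ and $\sum\rho^2\le16d^2/3$.

Within an epoch, the functions $\psi_n=\frac12\operatorname{dist}^2(\cdot,K_n)$ form a $\rho$-admissible sequence, and $x^n=-\mathbb E\nabla\psi_n(g)$. Hence Lemmas 3.1 and 3.3 apply. Moreover,

$$\|x^n\|\le\|\mathrm{Pr}_{K_n}(0)\|+\mathbb E\|g\|\le3\rho/2.$$

Along any subsequence, at most one increment enters a given epoch from an earlier time. Its norm is at most $9\rho/4$. The sum in (a) is therefore at most $(3+\frac{81}{16})\frac{16}3d^2\le49d^2$. Similarly,

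$$V_m\le4d\big(290\,\omega(m)/\varepsilon+\tfrac94\big)\le1200\,\omega(m)d/\varepsilon.$$

Part (c) is trivial while $\rho=0$. Otherwise put $q=\mathrm{Pr}_{K_n}(g)$, so that $\langle q-g,q-p\rangle\le0$. Since $\mathbb Eg=0$,

$$\langle x^n,x^n-p\rangle\le\mathbb E\langle q,q-p\rangle\le\mathbb E\langle g,q-\mathrm{Pr}_{K_n}(0)\rangle\le\mathbb E\|g\|^2\le\varepsilon^2\rho^2/4\le\varepsilon^2d^2.\qquad∎$$

**Theorem 3.1.** *Suppose that* (i)–(v) *hold and that $T:C\to C$ is nonexpansive. Then the sequences $\{x^n\},\{y^n\},\{t^n\},\{z^n\}$ of Algorithm 2.1 converge strongly to one point $x^*\in\Omega$, and*

$$\|x^*-\mathrm{Pr}_\Omega(x^0)\|\le\varepsilon d.$$

*The directional variation of $\{x^n\}$ satisfies*

$$V_m\le d\min\big\{7\sqrt m,\ 1200\,\omega(m)/\varepsilon\big\}\quad\forall m\ge1.\tag{3.10}$$

*The residuals satisfy*

$$\sum_ne_n\le\frac{49d^2}{1-c},\qquad\sum_n\|x^n-T(t^n)\|^2\le\frac{196d^2}{(1-c)^2}.\tag{3.11}$$

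*Proof.* For $p\in\Omega$, pseudomonotonicity gives $f(y^n,p)\le0$. By (2.1),

$$\|z^n-p\|^2\le\alpha_n\|x^n-p\|^2+(1-\alpha_n)\|t^n-p\|^2\le\|x^n-p\|^2-(1-\alpha_n)e_n.$$

The inequality defining $K_{n+1}$ is affine in $z$. By induction, the sets $K_n$ are closed and convex and contain $\Omega$. Thus the algorithm is well defined and Lemma 3.4 applies.

Parts (a) and (b) of that lemma give (3.10). Part (a) also shows that $\{x^n\}$ is a Cauchy sequence. Let $x^*\in C$ be its limit.

Since $x^{n+1}\in K_{n+1}$,

$$\|z^n-x^{n+1}\|^2+(1-\alpha_n)e_n\le\|x^n-x^{n+1}\|^2.$$

In particular,

$$(1-\alpha_n)\|x^n-T(t^n)\|=\|x^n-z^n\|\le2\|x^n-x^{n+1}\|.$$

These inequalities and Lemma 3.4(a) prove (3.11). It follows that $y^n$, $t^n$, $z^n$ and $T(t^n)$ all tend to $x^*$. Hence $T(x^*)=x^*$.

For fixed $w\in C$, the right-hand side of (2.1) tends to zero. Since $\lambda_n\ge a>0$, condition (v) yields

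$$f(x^*,w)\ge\limsup_nf(y^n,w)\ge0.$$

Thus $x^*\in\Omega$.

Finally, let $p=\mathrm{Pr}_\Omega(x^0)$. Then $\langle p-x^0,x^*-p\rangle\ge0$, and Lemma 3.4(c) gives

$$\|x^*-p\|^2\le\langle x^*-x^0,x^*-p\rangle\le\varepsilon^2d^2.\qquad∎$$

We next show that the limit must be allowed to differ from $\mathrm{Pr}_\Omega(x^0)$. It suffices to take $H=C=\mathbb R^3$, $f=0$ and $x^0=0$.

A *deterministic black-box method* chooses its iterate $x^n$ and its next query $w^n$ as arbitrary functions of the answers $T(w^0),\dots,T(w^{n-1})$. Methods that use finitely many evaluations per iteration are included by repeating iterates.

**Theorem 3.2.** *Let $0\le\varepsilon\le1/10$. Suppose that a deterministic black-box method satisfies*

$$\limsup_n\|x^n-\mathrm{Pr}_{\mathrm{Fix}(T)}(0)\|\le\varepsilon\operatorname{dist}(0,\mathrm{Fix}(T))\tag{3.12}$$

*for every nonexpansive $T:\mathbb R^3\to\mathbb R^3$ with a fixed point.*

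(a) *For each $m\ge1$ there is such a mapping with $1\le d\le3$ and*

$$V_m\ge\frac d{60}\min\{\sqrt m,\varepsilon^{-1}\},\qquad\text{where }0^{-1}=\infty.$$

(b) *If $\varepsilon=0$, there are such a mapping and indices $n_0<n_1<\cdots$ for which the second coordinates of the iterates satisfy $\sum_k|x_2^{n_k}-x_2^{n_{k-1}}|^p=\infty$ for every $0<p<2$.*

*Proof.* Let $\mathcal H$ be the class of convex $1$-Lipschitz functions $h:\mathbb R^3\to[0,\infty)$ that vanish somewhere. The proximal mapping

$$T_h(w)=\operatorname{argmin}_y\{h(y)+\tfrac12\|y-w\|^2\}$$

is nonexpansive, and $\mathrm{Fix}(T_h)=\{h=0\}$ [6].

Call $(h,n)$, with $h\in\mathcal H$, a *position with base* $A\subseteq\mathbb R^2$ if two conditions hold:

- $\{h=0\}=A\times I$, where $I\subseteq[0,1]$ is a closed interval of positive length;
- $h$ is positive at the first $n$ answers $y^0,\dots,y^{n-1}$ in the run on $T_h$.

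Say that $h'\in\mathcal H$ *extends* this position if $h'\ge h$ and $h'=h$ on each ball $B(y^i,h(y^i)/2)$, $i<n$. Local minimizers of convex functions are global. Hence the runs on $T_h$ and $T_{h'}$ have the same first $n$ answers, and the same $x^0,\dots,x^n$ and $w^n$. For a chain of successive extensions whose zero sets have a common point, the pointwise supremum belongs to $\mathcal H$ and extends every member.

*One more query.* Given a position $(h,n)$ and a nonempty closed convex set $A'\subseteq A$, put $y=T_h(w^n)$. Choose a closed interval $I'\subset I$ of positive length that omits the third coordinate of $y$. Let

$$h'=\max\{h,\ \eta\operatorname{dist}(\cdot,A'\times I')\}.$$

For small $\eta\in(0,1]$, this function extends $(h,n)$, because $h\ge h(y^i)/2$ on the $i$th ball. Its zero set is $A'\times I'$. Strong convexity of the proximal objective gives

$$\tfrac12\|T_{h'}(w^n)-y\|^2\le h'(y)-h(y)\le\eta\operatorname{dist}(y,A'\times I').$$

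Thus $T_{h'}(w^n)\notin A'\times I'$ for small $\eta$. Then $(h',n+1)$ is a position with base $A'$.

*Waiting.* Suppose that $q=\mathrm{Pr}_{A'}(0)$ satisfies $\|q\|^2\le5$, and let $\beta>6\varepsilon$. Repeat the preceding construction indefinitely with the same $A'$. The supremum of the resulting functions has zero set $A'\times I_\infty$, where $\emptyset\ne I_\infty\subseteq[0,1]$. This set is at distance less than $3$ from the origin, and its nearest point has first two coordinates $q$.

Apply (3.12) to this supremum. At some finite stage $n'>n$, we reach a position with base $A'$ for which

$$|x_2^{n'}-q_2|<\beta/2.\tag{3.13}$$

We stop at that position and discard the later stages.

*Forcing oscillation.* Take a finite or infinite nonincreasing sequence $\beta_k\in(6\varepsilon,1]$. Put $s_0=1$ and $s_{k+1}=s_k+2\beta_k^2$, and suppose that $s_k\le2$ for every index $k$ of the sequence. Define

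$$q^k=(s_k,(-1)^k\beta_k),\qquad A_k=\{y\in\mathbb R^2:\langle y,q^i\rangle\ge\|q^i\|^2\ \ \forall i\le k\}.$$

For $i<k$,

$$\langle q^k-q^i,q^i\rangle\ge s_i(s_k-s_i)-2\beta_i^2\ge0.$$

Hence $q^k\in A_k$, and the $k$th constraint shows that $q^k=\mathrm{Pr}_{A_k}(0)$.

Start from the position $(\operatorname{dist}(\cdot,\mathbb R^2\times[0,1]),0)$, and apply (3.13) successively to $A_0,A_1,\dots$. Take the last function in the finite case and the supremum in the infinite case. In the latter case $\lim q^k$ lies in every $A_k$, so the supremum belongs to $\mathcal H$. We obtain one mapping, with $1\le d\le3$, and indices $n_0<n_1<\cdots$ such that

$$|x_2^{n_k}-x_2^{n_{k-1}}|\ge(\beta_{k-1}+\beta_k)/2\ge\beta_k.$$

For (a), let $l=\min\{m,\lfloor1/(100\varepsilon^2)\rfloor\}$, with $l=m$ if $\varepsilon=0$. Take $\beta_0=\dots=\beta_l=(2l)^{-1/2}$. Then

$$V_m\ge\sqrt{l/2}\ge\tfrac1{20}\min\{\sqrt m,\varepsilon^{-1}\}.$$

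For (b), take $\beta_k=\theta\big/\big(\sqrt{k+2}\,\ln(k+2)\big)$, with $\theta>0$ so small that $2\sum_k\beta_k^2\le1$. ∎

For $f=0$, scheme (1.1) is the method of [10], which converges to $\mathrm{Pr}_{\mathrm{Fix}(T)}(x^0)$. Theorem 3.2 therefore applies to it with $\varepsilon=0$. It applies in the same way to the shrinking projection method [14].

## 4. Applications

We first record what Theorem 3.1 says about individual measurements of the iterates. We then obtain a bound for the whole trajectory in finite dimensions. Below, $M$ denotes an absolute constant whose value may change.

The results cover variational inequalities with a pseudomonotone, $L$-Lipschitz mapping $F:C\to H$. Indeed, $f(x,y)=\langle F(x),y-x\rangle$ satisfies (i)–(iii) and (v) with $c_1=c_2=L/2$. Step 1 then uses

$$y^n=\mathrm{Pr}_C(x^n-\lambda_nF(x^n)),\qquad t^n=\mathrm{Pr}_C(x^n-\lambda_nF(y^n)).$$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, the following statements hold.*

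(a) *Let $\|u\|=1$ and $\delta>0$. If $s_1<t_1\le s_2<t_2\le\dots\le s_l<t_l$ and $|\langle x^{t_i}-x^{s_i},u\rangle|\ge\delta$ for all $i$, then*

$$l\le M\frac d{\varepsilon\delta}\ln^2\Big(2+\frac d{\varepsilon\delta}\Big).$$

(b) *For each $p>1$ there is $M_p<\infty$, depending only on $p$, such that every unit vector $u$ and every increasing sequence of indices satisfy*

$$\sum_i|\langle x^{n_i}-x^{n_{i-1}},u\rangle|^p\le M_p(d/\varepsilon)^p.$$

(c) *For every $k$-dimensional subspace $E\subseteq H$ and all $n_0<\dots<n_m$,*

$$\sum_{i=1}^m\|\mathrm{Pr}_E(x^{n_i}-x^{n_{i-1}})\|\le M\sqrt k\,\omega(m)d/\varepsilon.$$

*Proof.* In (a), we have $l\delta\le V_{2l}\le M(d/\varepsilon)\ln^2(l+1)$, which gives the stated bound.

For (b), arrange any finite initial list of absolute increments in decreasing order. The $l$th is at most $V_{2l}/l$, and $\sum_l(\omega(2l)/l)^p$ converges.

For (c), let $G$ be a standard Gaussian vector in $E$. Use $\|\mathrm{Pr}_Ev\|=\sqrt{\pi/2}\,\mathbb E|\langle v,G\rangle|$, together with $\mathbb E\|G\|\le\sqrt k$ and (3.10). ∎

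Thus Algorithm 2.1 has finite directional $p$-variation for every $p>1$. By Theorem 3.2(b), a deterministic black-box method that always finds the nearest solution cannot guarantee this for any $p<2$.

In *nested convex body chasing* [7], sets $K_1\supseteq K_2\supseteq\cdots$ are revealed one at a time, and $x^n\in K_n$ must be chosen before $K_{n+1}$ is known. Lemma 3.4 already applies to this problem. In $\mathbb R^N$ we can remove the dependence on $m$.

We use two classical facts. First, marginals of log-concave functions are log-concave [13]. Second, a nonempty compact convex set $K\subset\mathbb R^N$ contains its Steiner point

$$s(K)=N\int\theta\,h_K(\theta)\,d\theta$$

(see [7]). Here $h_K$ is the support function, and $d\theta$ is the uniform probability measure on the unit sphere. The formula shows that the Steiner points of nested sets contained in a ball of radius $r$ travel a total distance of at most $2Nr$.

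**Theorem 4.2.** *For every $N\ge2$ there is a deterministic online rule with the following property. Given $x^0\in\mathbb R^N$ and nested nonempty closed convex sets $K_n\subseteq\mathbb R^N$ with $\operatorname{dist}(x^0,K_n)\le d$ for all $n$, it chooses $x^n\in K_n$, without knowing $d$, so that*

$$\sup_{\|u\|=1}\sum_{n=0}^\infty|\langle x^{n+1}-x^n,u\rangle|\le M\,\omega(N)\,d.\tag{4.1}$$

*If $H=\mathbb R^N$, the hypotheses of Theorem 3.1 hold, and this rule replaces Step 3 of Algorithm 2.1, then $\{x^n\}$ satisfies* (4.1) *and converges to a point of $\Omega$.*

*Proof.* First suppose that $x^0=0$ and that all the sets lie in the closed unit ball $\mathbb B$. Put

$$r=N^{-4},\qquad\mu=\frac1{N\ln(2/r)}.$$

For $L=K_n+r\mathbb B$, define

$$\psi_L(y)=-\mu\ln\Big(\frac1{\operatorname{vol}(2\mathbb B)}\int_Le^{-\|y-z\|^2/(2\mu)}\,dz\Big).$$

Let $\nu_{L,y}$ be the probability measure on $L$ whose density is proportional to the integrand. Its mean is $y-\nabla\psi_L(y)$.

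The function $\psi_L$ is convex by [13]. The function $\frac12\|\cdot\|^2-\psi_L$ is also convex, being a positive multiple of a log-Laplace transform. Hence $\nabla\psi_L$ is $1$-Lipschitz. Since $L\subseteq2\mathbb B$ contains a ball of radius $r$,

$$0\le\psi_L(y)\le\tfrac12(\|y\|+2)^2+\mu N\ln(2/r)\le\|y\|^2+9.$$

Decreasing sets $L$ therefore give a $3$-admissible sequence.

*The rule.* Divide the run into phases $i=0,1,\dots$. If phase $i$ begins with the set $K_{n_i}$, put

$$L_i=K_{n_i}+r\mathbb B,\qquad\xi_i=-\mathbb E\nabla\psi_{L_i}(g_i),$$

with the covariance of $g_i$ supplied by $\mathcal R(1,3)$ as in Lemma 3.3. The point $\xi_i$ is the mean of the mixture $\nu_i=\mathbb E\,\nu_{L_i,g_i}$, so $\xi_i\in L_i$.

As long as $\operatorname{dist}(\xi_i,K_n)\le r$, choose

$$x^n=s\big(K_n\cap(\xi_i+r\mathbb B)\big).$$

The first set for which this condition fails begins the next phase.

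*A density bound.* Fix a unit vector $v$. Let $W$ be the width of $L_i$ in direction $v$, and let $\varphi$ be the density of $\langle v,z\rangle$ under $\nu_{L_i,y}$. The convex function $z\mapsto\|y-z\|^2/(2\mu)$ has oscillation at most $\kappa(y)=(2+4\|y\|)/\mu$ on $2\mathbb B$.

Given $s$ in the support of $\varphi$, choose $z_0\in L_i$ with $|\langle v,z_0\rangle-s|\ge W/2$. Apply the map $z\mapsto(1-t)z+tz_0$ to the slice of $L_i$ on which $\langle v,z\rangle=s$. For $0\le t<1$, this gives

$$\varphi\big((1-t)s+t\langle v,z_0\rangle\big)\ge(1-t)^{N-1}e^{-t\kappa(y)}\varphi(s)\ge(1-t)^{N-1+\kappa(y)}\varphi(s).$$

Integration in $t$ yields $\varphi(s)\le2(N+\kappa(y))/W$. Since $\mathbb E\|g_i\|\le3/2$, the density of $\langle v,z\rangle$ under $\nu_i$ is at most $Q/W$, where $Q=2(N+8/\mu)$.

Under $\nu_i$, the variable $Z=\langle v,z-\xi_i\rangle$ has mean zero and satisfies $|Z|\le W$. The density bound implies $\mathbb E|Z|\ge W/(4Q)$. Consequently,

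$$\nu_i\{Z<0\}\ge\frac{\mathbb E|Z|}{2W}\ge\frac1{8Q}.\tag{4.2}$$

*The number of phases.* If phase $i$ ends, then $\xi_i\notin L_{i+1}$. Choose a unit vector $v$ such that $\langle v,z-\xi_i\rangle>0$ on $L_{i+1}$. Then

$$\psi_{L_{i+1}}(y)-\psi_{L_i}(y)=-\mu\ln\nu_{L_i,y}(L_{i+1})\ge\mu\,\nu_{L_i,y}\{Z<0\}.$$

Lemma 3.1 and (4.2) give $\Phi_{i+1}-\Phi_i\ge\mu/(8Q)$. Since $0\le\Phi_i\le12$, the number $l$ of phases satisfies

$$l\le1+96Q/\mu\le MN^2\ln^2N.$$

By Lemma 3.3, the points $\xi_i$ have total variation at most $M\omega(l)\le M\omega(N)$ in every unit direction. Movement within phases, together with the differences between $x^n$ and $\xi_i$ at the ends of phases, adds at most $l(2N+2)r\le M$. The first move has norm at most $1$. This proves the bound $M\omega(N)$ for sets in the unit ball.

*General sets.* Start with $R=0$, and stay at $x^0$ while it is feasible. Whenever $\operatorname{dist}(x^0,K_n)>R$, set $R=2\operatorname{dist}(x^0,K_n)$ and restart the rule, rescaled, on the sets $K_n\cap(x^0+R\mathbb B)$. Each run, including the move that begins it, contributes at most $M\omega(N)R$. The radii sum to at most $4d$, which proves (4.1).

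In the equilibrium setting, $\Omega\subseteq K_n$ as before. Applying (4.1) to the coordinate vectors shows that $\{x^n\}$ converges. Since $x^{n+1}\in K_{n+1}$, we have $e_n\to0$ and $\|x^n-T(t^n)\|\to0$. The limit argument in the proof of Theorem 3.1 then shows that the limit belongs to $\Omega$. ∎

We do not know whether $\omega(m)$ in (3.10), or $\omega(N)$ in (4.1), can be replaced by a constant for some method. A constant in (3.10) would make the series $\sum_n(x^{n+1}-x^n)$ unconditionally convergent.
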